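\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\vol}{Vol}
\DeclareMathOperator{\TV}{TV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{Every Generalized Hyperrectangular Conformal Score\\ Comes from a Rectangularized Density}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Multivariate conformal methods that report one set per output are often built from a maximum of univariate scores, whereas sets of minimal volume are level sets of a conditional density. Alami and Ben Taieb linked the two constructions: if the univariate scores are nonnegative, attain the value zero and are uniformly Lipschitz, their maximum gives the same prediction sets as the rectangularization of some conditional density. We remove all of these assumptions. With at least two outputs, a measurable score has such a representation if and only if its sublevel sets are Cartesian products. The density can be taken continuous when the score is, and it can be placed arbitrarily close to any bounded conditional density. This follows from an exact description of the positive functions that are rectangularized densities. We also give necessary and sufficient conditions for representing coordinate-wise calibration, and for the density to vanish at infinity. Finally, we construct log-concave representing densities. For conformalized quantile regression one always exists with three or more outputs, and we determine exactly when one exists with two.
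\end{abstract}

\section{Introduction}

Conformal prediction (CP) converts any nonconformity score into prediction sets with guaranteed marginal coverage \citep{vovk2005,papadopoulos2002}. For vector-valued outputs, two kinds of scores are in wide use. Density-based scores aim at small volume \citep{sadinle2019,dheur2025}. Maxima of univariate scores give Cartesian products, which can be read one output at a time \citep{sampson2024,zhou2024}.

\citet{alami2026} connected these families through \emph{rectangularization}, an operation that replaces each strict superlevel set of a density by the smallest Cartesian product containing it. Their representation theorem states that a max-aggregated score produces the same conformal sets as a rectangularized density, provided that each univariate score is nonnegative, has a zero for every input, and is Lipschitz uniformly in the input. They leave open the case of general scores and of other hyperrectangular methods. Their assumptions exclude, for instance, the unmodified score of conformalized quantile regression (CQR) \citep{romano2019}.

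Two questions remain. Which methods can be represented? And how regular can the representing density be? We answer the first for all measurable scores. For the second, we give exact criteria for decay at infinity and, for the standard residual and quantile scores, for log-concavity.

\paragraph{Summary of contributions.}
(i) We determine which positive functions are rectangularized densities, and how close the underlying density can be to a prescribed one (Section~\ref{sec:range}).
(ii) We prove a representation theorem that needs no regularity assumption and is an equivalence (Theorem~\ref{thm:main}), and we give the corresponding criterion for coordinate-wise calibration (Section~\ref{sec:coordinatewise}).
(iii) We characterize the continuous coercive scores that have a bounded representing density vanishing at infinity (Section~\ref{sec:decay}).
(iv) We construct log-concave representing densities and identify obstructions to their existence, which for CQR occur only with two outputs (Section~\ref{sec:logconcave}).

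\section{Background and Notation}

\paragraph{Setup and notation.}
Features lie in a nonempty Borel set $\X\subseteq\R^M$ and outputs lie in $\R^d$. Throughout, $d\ge2$. We write $[d]=\{1,\dots,d\}$ and $a_+=\max\{a,0\}$. The vector $y$ with its $j$th entry deleted is $y_{-j}$, Lebesgue measure is $\vol$, and measurable means Borel. Integrals are over $y\in\R^d$ unless stated otherwise.

A \emph{score} is a measurable function $s:\X\times\R^d\to\R$. A \emph{conditional density} is a measurable function $(x,y)\mapsto p(y\mid x)\in[0,\infty)$ that integrates to one for every $x$. The total variation distance at $x$ is $\TV_x(p,q):=\int(p(y\mid x)-q(y\mid x))_+\,dy$.

The words \emph{continuous}, \emph{convex}, \emph{log-concave}, \emph{quasi-concave} (having convex superlevel sets), \emph{coercive} (tending to $+\infty$ at infinity) and \emph{vanishing at infinity} refer to the variable $y$, for each fixed $x$. \emph{Bounded} means bounded in $(x,y)$ jointly.

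\paragraph{Conformal prediction.}
Given calibration data $(X_i,Y_i)_{i=1}^n$ and $\alpha\in(0,1)$, let $\hat q_\alpha$ be the order statistic of rank $\lceil(n+1)(1-\alpha)\rceil$ of the values $s(X_i,Y_i)$, or $+\infty$ if this rank exceeds $n$. The split-conformal set is
\[
\mathcal C_\alpha(x;s):=\{y\in\R^d:s(x,y)\le\hat q_\alpha\}.
\]
For exchangeable data it has marginal coverage at least $1-\alpha$ \citep{papadopoulos2002}. We use the same definition for functions with values in $[-\infty,\infty]$.

\paragraph{Rectangularization.}
Following \citet{alami2026}, for $f\ge0$ on $\X\times\R^d$ we put
\[
f_j^H(x,y_j):=\sup_{y_{-j}}f(x,y),\qquad f^H(x,y):=\min_{j\in[d]}f_j^H(x,y_j).
\]
Both operations are monotone in $f$. Moreover,
\begin{equation}\label{eq:closure}
f\le f^H\qquad\text{and}\qquad(f^H)^H=f^H,
\end{equation}
where the identity holds because $(f^H)^H_j\le f_j^H$.

\section{Generalized Hyperrectangular Scores and Related Work}

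A \emph{generalized hyperrectangle} (GH) is a product of $d$ measurable subsets of $\R$ \citep{alami2026}.

\begin{definition}
A score $s$ is a \emph{GH score} if $\{y:s(x,y)\le t\}$ is a GH for all $x\in\X$ and $t\in\R$. A conditional density $\tilde p$ \emph{represents} a score $s$ if
\[
\mathcal C_\alpha(x;s)=\mathcal C_\alpha(x;-\log\tilde p^H)
\]
for every calibration set, every $\alpha\in(0,1)$ and every $x\in\X$.
\end{definition}

\paragraph{Max-aggregated scores.}
If $s_1,\dots,s_d:\X\times\R\to\R$ are measurable, then $s_{\max}(x,y):=\max_js_j(x,y_j)$ is a GH score. Our running example is
\begin{equation}\label{eq:lin}
s_{\rm lin}(x,y):=\max_{j\in[d]}\frac{|y_j-\mu_j(x)|-w_j(x)}{\sigma_j(x)},
\end{equation}
with measurable $\mu_j\in\R$, $w_j\ge0$ and $\sigma_j>0$. Standardized residuals correspond to $w_j\equiv0$. The CQR score with non-crossing quantile estimates $\mu_j\pm w_j$ corresponds to $\sigma_j\equiv1$ \citep{romano2019,zhou2024}.

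\paragraph{The existing representation theorem.}
The closest earlier result is the following. We know of no stronger one.

\begin{theorem}[\citealp{alami2026}, Theorem 5.1]\label{thm:old}
Suppose that each $s_j$ is nonnegative, that $s_j(x,m_j(x))=0$ for all $x$ and some measurable $m_j$, and that $s_j(x,\cdot)$ is $L_j$-Lipschitz with $L_j$ independent of $x$. Then some conditional density represents $s_{\max}$.
\end{theorem}

As in that paper, we call these hypotheses (S). They force $\min_ys_{\max}(x,y)$ to be independent of $x$. The CQR score has minimum $-\min_jw_j(x)$, so in general no strictly increasing transformation brings it within (S). Truncating it at zero does, but changes the prediction set whenever $\hat q_\alpha<0$. The hypotheses also exclude standardized residuals with $\inf_x\sigma_j(x)=0$, and discontinuous scores, such as those passed through an empirical distribution function fitted on the training data. For standardized residuals with $\inf_x\prod_j\sigma_j(x)>0$, Proposition~5.1 of \citet{alami2026} provides a Gaussian representing density.

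\paragraph{Density-based readings of other methods.}
\citet{dheur2025} show that certain sample-based conformal methods coincide with density-based ones for a particular density. They use, as we do, the well-known invariance of conformal sets under strictly increasing transformations of the score.

\paragraph{Coordinate suprema in other fields.}
The functions $f_j^H$ are the profile likelihoods of statistics \citep{maclaren2018}, the projections of a function in convex geometry \citep{bobkov2014}, and the marginals of possibility theory, where combining them by a minimum is classical \citep{zadeh1978,vejnarova2007}. The possibilistic marginal problem normalizes the supremum of the joint function. Here its integral must equal one for every $x$, and we also ask for continuity or a prescribed shape.

\section{The Range of Density Rectangularization}
\label{sec:range}

We begin by reducing representation to a functional equation. The proofs of all results are in Appendix~\ref{app:proofs}.

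\begin{proposition}\label{prop:link}
A conditional density $\tilde p$ represents a score $s$ if and only if $\tilde p^H=g\circ s$ for a strictly decreasing function $g$ from the range of $s$ to $[0,\infty]$.
\end{proposition}

We call $g$ the \emph{link}. It does not depend on $x$. We must therefore solve $\tilde p^H=F$ for a given $F$. The two relations in \eqref{eq:closure} give two necessary conditions, and these are also sufficient.

\begin{theorem}[Range of rectangularization]\label{thm:range}
Let $F:\X\times\R^d\to(0,\infty)$ be measurable. There is a conditional density $\tilde p$ with $\tilde p^H=F$ if and only if
\begin{equation}\label{eq:range}
F^H=F\qquad\text{and}\qquad\int F(x,y)\,dy\in[1,\infty]\quad\text{for every }x\in\X.
\end{equation}
In that case, for every conditional density $p$ and every $\eta\in(0,1)$, one can choose $\tilde p$ such that
\begin{equation}\label{eq:sandwich}
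(1-\eta)\min\{p,F\}\le\tilde p\le F\qquad\text{and}\qquad\tilde p_j^H=F_j^H\quad\text{for all }j\in[d].
\end{equation}
If $F$ and $p$ are continuous, $\tilde p$ can be chosen continuous as well.
\end{theorem}

The idea is that the coordinate suprema of $F$ are already determined on a set that carries almost no mass. We keep the values of $F$ near that set and distribute the remaining mass freely below $F$. For continuous $\tilde p$ the suprema are also essential suprema, so the result does not rest on changing a density on a null set.

\paragraph{Distance to a given density.}
Every solution of $\tilde p^H=F$ satisfies $\tilde p\le F$, and hence $(p-\tilde p)_+\ge(p-F)_+$. The solution in \eqref{eq:sandwich} satisfies $(p-\tilde p)_+\le(p-F)_++\eta p$. Under \eqref{eq:range}, it follows that
\begin{equation}\label{eq:distance}
\inf_{\tilde p:\ \tilde p^H=F}\TV_x(p,\tilde p)=\int\big(p(y\mid x)-F(x,y)\big)_+\,dy,
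\end{equation}
and a single $\tilde p$ comes within $\eta$ of the infimum for all $x$.

\paragraph{Example.}
Assume (S) with $L_j>0$, and let $F=e^{-Cs_{\max}}$ with $C>0$. Then $F^H=F$ by Lemma~\ref{lem:fixed}, and
\[
\int F\ge\int_{\R^d}e^{-C\max_jL_j|u_j|}\,du=\frac{2^d\,d!}{C^d\prod_jL_j}.
\]
We recover Theorem~\ref{thm:old}, with the link $e^{-Ct}$ for every $C\le2(d!/\prod_jL_j)^{1/d}$. The scores $s_j=L_j|y_j|$ show that this range is optimal. The construction of \citet{alami2026} uses the same link with $C<2(\prod_jL_j)^{-1/d}$.

\section{A Representation Theorem for Arbitrary Scores}
\label{sec:representation}

\subsection{Joint Calibration}

We can now address the central question:

\begin{center}
\textit{Which scores have the same conformal sets as a rectangularized conditional density?}
\end{center}

\noindent The integral condition in \eqref{eq:range} is only a lower bound, and we are free to choose the link. A link that stays away from zero satisfies this condition for every score at once.

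\begin{theorem}[Representation theorem]\label{thm:main}
Let $d\ge2$ and let $s:\X\times\R^d\to\R$ be measurable.
\begin{itemize}
\item[(a)] Some conditional density represents $s$ if and only if $s$ is a GH score. In particular, $s_{\max}$ is represented for all measurable $s_1,\dots,s_d$.
\item[(b)] Let $s$ be a GH score, let $p$ be any conditional density bounded by a constant $B$, and let $\eta\in(0,1)$. Then $s$ is represented by a conditional density $\tilde p$ with
\[
\tilde p^H=B\Big(1+\frac1{1+e^{s}}\Big),\qquad(1-\eta)\,p\le\tilde p\le2B,\qquad\sup_{x\in\X}\TV_x(p,\tilde p)\le\eta.
\]
If $s$ and $p$ are continuous, $\tilde p$ can be chosen continuous.
\item[(c)] Let $s$ be a GH score and let $(X,Y)$ have any conditional density $p$, bounded or not. For every $\eta\in(0,1)$, some bounded $\tilde p$ represents $s$ and satisfies $\mathbb E[\TV_X(p,\tilde p)]\le\eta$.
\end{itemize}
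\end{theorem}

Taking a standard Gaussian $p$ in (b) shows that every continuous max-aggregated score is represented by a positive, bounded, continuous density. The score may be unbounded below, need not attain its infimum, and may vary arbitrarily fast.

Parts (b) and (c) also affect how a representation should be interpreted. Any GH score, however unrelated to the data, is represented by a density as close as we wish to the true one. The existence of a representing density that fits the data is therefore no evidence that a score is efficient. This motivates the shape constraints of Section~\ref{sec:shape}.

\begin{remark}
The hypothesis $d\ge2$ is needed. For $d=1$ we have $\tilde p^H=\tilde p$, and $\int g(|y|/\sigma(x))\,dy=\sigma(x)\int g(|y|)\,dy$. Hence $|y|/\sigma(x)$ can be represented only if $\sigma$ is constant.
\end{remark}

\subsection{Coordinate-wise Calibration}
\label{sec:coordinatewise}

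Bonferroni-type methods compute a separate threshold for each $s_j$. As the calibration data vary, their sets at a given $x$ are in general not nested, so they are not the sublevel sets of one fixed score. The natural counterpart is to calibrate each $-\log\tilde p_j^H$ separately. We say that $\tilde p$ represents $(s_1,\dots,s_d)$ \emph{coordinate-wise} if, for every $j$, the scores $s_j$ and $-\log\tilde p_j^H$ give the same univariate conformal sets for all calibration sets, levels and inputs.

\begin{proposition}\label{prop:coordinatewise}
Let $s_1,\dots,s_d$ be measurable, and suppose that the minima $\underline s_j(x):=\min_zs_j(x,z)$ exist. A coordinate-wise representation exists if and only if
\begin{equation}\label{eq:order}
\underline s_j(x')\le\underline s_j(x)\ \Longrightarrow\ \underline s_i(x')\le\underline s_i(x)\qquad\text{for all }i,j\in[d]\text{ and }x,x'\in\X.
\end{equation}
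\end{proposition}

Condition \eqref{eq:order} holds under (S) and for all standardized residuals, since the minima are then zero. For CQR we have $\underline s_j=-w_j$, so it fails as soon as one estimated interval is wider at $x$ than at $x'$ while another is not. Thus max-aggregated CQR is always representable, but separately calibrated CQR generally is not.

\section{Representation under Shape Constraints}
\label{sec:shape}

The densities of Theorem~\ref{thm:main} have thin ridges that extend to infinity without losing height. We now ask when a more conventional density is available. The answers involve the volume function
\[
V_x(t):=\vol\{y:s(x,y)\le t\}.
\]
Table~\ref{tab:summary} lists the consequences for the two standard families.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}lccc@{}}
\toprule
Score & Satisfies (S) & Vanishing at infinity & Log-concave\\
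\midrule
Standardized residual & iff $\inf_{x,j}\sigma_j>0$ & always & iff $\inf_x\prod_j\sigma_j>0$\\
CQR, $d\ge3$ & iff $w\equiv0$ & always & always\\
CQR, $d=2$ & iff $w\equiv0$ & always & iff $\sup_x|w_1-w_2|(1+\min_jw_j)<\infty$\\
\bottomrule
\end{tabular}
\caption{The last two columns state when a bounded representing density of the given type exists.}
\label{tab:summary}
\end{table}

\subsection{Densities Vanishing at Infinity}
\label{sec:decay}

\begin{theorem}\label{thm:decay}
A continuous coercive GH score is represented by a bounded continuous density vanishing at infinity if and only if there are $c>0$ and $t_1,t_2,\ldots\in\R$ such that
\begin{equation}\label{eq:growth}
\text{for every }x\in\X\text{ there is }k\ge1\text{ with }V_x(t_k)\ge ck.
\end{equation}
\end{theorem}

Since $k$ may depend on $x$, the condition is weak, but it can fail.

\begin{proposition}\label{prop:growth}
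A continuous coercive GH score satisfies \eqref{eq:growth}, for suitable $c$ and $(t_k)$, in each of the following cases:
\begin{itemize}
\item[(a)] each $s(x,\cdot)$ is bounded above by a polynomial, which may depend on $x$;
\item[(b)] $\X$ is a countable union of compact sets and $s$ is jointly continuous in $(x,y)$;
\item[(c)] a law of $X$ is given, and a suitable null set is removed from $\X$.
\end{itemize}
There is a continuous coercive max-aggregated score for which no $c$ and $(t_k)$ satisfy \eqref{eq:growth}.
\end{proposition}

\subsection{Log-Concave Densities}
\label{sec:logconcave}

When the score is convex, it is natural to ask for a log-concave density. There can now be too much mass as well as too little: a convex level set that reaches all the facets of a large box is itself large, unless it lies close to a hyperplane.

\begin{definition}
A set $Z\subseteq\R^d$ \emph{supports} $s(x,\cdot)$ if, for all $y\in\R^d$ and $j\in[d]$, there is $y'\in Z$ with $y'_j=y_j$ and $s(x,y')\le s(x,y)$. The score $s$ is \emph{flat} if there are measurable $v:\X\to\R^d\setminus\{0\}$ and $b:\X\to\R$ such that the hyperplane $\{y:\langle v(x),y\rangle=b(x)\}$ supports $s(x,\cdot)$ for every $x$.
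\end{definition}

For example, if the nonempty sublevel sets of $s(x,\cdot)$ are compact boxes, then any set containing a main diagonal of each box supports $s(x,\cdot)$.

\begin{theorem}\label{thm:logconcave}
Let $s$ be a convex coercive GH score with $\min_ys(x,y)\le0$ for all $x$, and put $\nu:=\inf_xV_x(1)$.
\begin{itemize}
\item[(a)] If a bounded log-concave density represents $s$, then $\nu>0$.
\item[(b)] If $s$ is flat and $\nu>0$, then $s$ is represented by the bounded log-concave density
\begin{equation}\label{eq:explicit}
\tilde p(y\mid x)=\frac{4}{\nu}\cdot\frac{\exp\!\big(-\lambda(x)(\langle v(x),y\rangle-b(x))^2\big)}{1+e^{s(x,y)-1}},
\end{equation}
where $\lambda(x)>0$ is the unique value for which the integral equals one.
\end{itemize}
\end{theorem}

The sublevel boxes of $s_{\rm lin}$ have opposite corners $\mu\pm(w+t\sigma)$. For fixed $x$, all these corners lie in one affine subspace of dimension at most two. This is contained in a hyperplane when $d\ge3$, but it can be the whole space when $d=2$.

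\begin{proposition}\label{prop:lin}
Let $s_{\rm lin}$ be as in \eqref{eq:lin}.
\begin{itemize}
\item[(a)] If $d\ge3$ or $w\equiv0$, then $s_{\rm lin}$ is flat, and a bounded log-concave density represents it if and only if $\inf_x\prod_j(w_j(x)+\sigma_j(x))>0$.
\item[(b)] If $d=2$ and $\inf_x\sigma_1(x)\sigma_2(x)>0$, the following are equivalent:
\begin{itemize}
\item[(i)] a bounded log-concave density represents $s_{\rm lin}$;
\item[(ii)] a quasi-concave density represents $s_{\rm lin}$;
\item[(iii)] $\sup_x|w_1\sigma_2-w_2\sigma_1|\,\big(1+\min\{w_1/\sigma_1,\,w_2/\sigma_2\}\big)<\infty$.
\end{itemize}
\end{itemize}
\end{proposition}

For CQR with $d\ge3$, one can use \eqref{eq:explicit} with a nonzero $v(x)$ orthogonal to $w(x)$ and to $(1,\dots,1)$, and with $b=\langle v,\mu\rangle$. For $w\equiv0$, part (a) shows that the condition under which \citet{alami2026} obtain a Gaussian density is necessary even among all bounded log-concave densities.

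Our last result shows that flatness is the exact geometric requirement for location--scale scores of unbounded scale.

\begin{proposition}\label{prop:flat}
Let $s_0:\R^d\to\R$ be convex and coercive, with GH sublevel sets and minimum $0$. Let
\[
s(x,y)=s_0\Big(\frac{y_1-\mu_1(x)}{\sigma_1(x)},\dots,\frac{y_d-\mu_d(x)}{\sigma_d(x)}\Big),\qquad\sup_{x\in\X}\prod_{j=1}^d\sigma_j(x)=\infty,
\]
with $\mu_j$ and $\sigma_j>0$ measurable. If a quasi-concave density represents $s$, then some hyperplane supports $s_0$. A bounded log-concave density represents $s$ if and only if some hyperplane supports $s_0$ and $\inf_x\prod_j\sigma_j(x)>0$.
\end{proposition}

\paragraph{Example.}
Let $s_0(z)=\max_j\{(1+|z_j|^j)^{1/j}-1\}$. Its sublevel box at level $t$ has half-widths $h_j(t)\sim(jt)^{1/j}$ as $t\downarrow0$. A hyperplane that supports $s_0$ must contain the unique minimizer $0$. Let $v$ be its normal and let $k$ be the largest index with $v_k\ne0$. Applying the definition to the point $h_k(t)e_k$ gives
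\[
|v_k|\,h_k(t)\le\sum_{j<k}|v_j|\,h_j(t)=o(h_k(t)),
\]
which is impossible. For unbounded scales $\sigma_j\ge1$, the score $s$ is convex and satisfies (S), yet no quasi-concave density represents it. This holds for every $d\ge2$.

\section*{Conclusion}

With two or more outputs, a measurable score is represented by a rectangularized density exactly when its sublevel sets are generalized hyperrectangles. No normalization or smoothness of the score is required, and the density can be placed arbitrarily close to the law of the data. Restrictions appear when one calibrates the coordinates separately, or asks the density to decay or to be log-concave.

The results have limits. We do not characterize log-concave representability for all convex scores: non-flat scores are treated only in the settings of Propositions~\ref{prop:lin} and~\ref{prop:flat}. Our densities are only guaranteed to be measurable in $x$. Finally, a representation leaves the prediction sets unchanged, so it does not by itself improve their volume or coverage.

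\appendix

\section{Proofs}
\label{app:proofs}

We omit $x$ from the notation when it is fixed. Integrals of nonnegative measurable functions are measurable in the remaining variables by Tonelli's theorem, and we use this without further comment. We start with two lemmas.

\begin{lemma}\label{lem:fixed}
If $s$ is a GH score and $g:\R\to[0,\infty)$ is nonincreasing, then $(g\circ s)^H=g\circ s$.
\end{lemma}

\begin{proof}
Let $F=g\circ s$, so that $F\le F^H$. Suppose $F^H(y)>F(y)$. For each $j$ there is then $y^{(j)}$ with $y^{(j)}_j=y_j$ and $F(y^{(j)})>F(y)$, and hence $s(y^{(j)})<s(y)$. Put $t=\max_js(y^{(j)})<s(y)$. The product set $\{s\le t\}$ contains every $y^{(j)}$, so it contains $y$. This is a contradiction.
\end{proof}

The next lemma is the main construction. \citet{alami2026} preserve the coordinate suprema by leaving their function undamped on the coordinate axes through a common zero of the scores. We keep the idea of a thin set that carries the suprema, and construct one without assuming that any supremum is attained.

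\begin{lemma}\label{lem:cutoff}
Let $F:\X\times\R^d\to(0,\infty)$ be measurable with $F^H=F$, and let $\eta>0$. There is a measurable $K:\X\times\R^d\to[0,1]$ such that
\[
\int FK\le\eta\quad\text{for all }x,\qquad(FK)_j^H=F_j^H\quad\text{for all }j.
\]
If $F$ is continuous, $K$ can be chosen continuous.
\end{lemma}

\begin{proof}
Since $K\le1$, only the inequality $(FK)^H_j\ge F_j^H$ will need checking in the second requirement.

\emph{The measurable case.}
Enumerate $\mathbb Q_{>0}\times[d]$ as $(r_k,j_k)_{k\ge1}$ and put $\varepsilon_k=\eta2^{-k-1}/r_k$. Fix $k$ and let $j=j_k$. Write $(z,u)$ for the vector $y$ with $y_j=z$ and $y_{-j}=u$. Define
\[
A_k(x,z):=\{u\in\R^{d-1}:F(x,(z,u))>r_k\},\qquad
\phi_k(x,z,\rho):=\vol_{d-1}\{u\in A_k(x,z):\|u\|_2\le\rho\}.
\]
The function $\phi_k$ is jointly measurable. Because $d-1\ge1$, it is continuous and nondecreasing in $\rho\ge0$ and vanishes at $\rho=0$. Consider the measurable set
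\[
N_k:=\big\{(x,(z,u)):u\in A_k(x,z),\ \phi_k(x,z,\|u\|_2)\le\varepsilon_ke^{-|z|}\big\}.
\]
Fix $(x,z)$ and let $a=\varepsilon_ke^{-|z|}$. If $\vol_{d-1}A_k(x,z)\le a$, the section of $N_k$ at $(x,z)$ is all of $A_k(x,z)$. Otherwise there is a largest $\rho$ with $\phi_k(x,z,\rho)\le a$. The section is then $\{u\in A_k(x,z):\|u\|_2\le\rho\}$, which has volume exactly $a>0$. In both cases the section has volume at most $a$, and it is nonempty whenever $A_k(x,z)$ is.

Let $L:=\sup_kr_k\mathbf 1_{N_k}$. Then $0\le L\le F$, and we set $K:=L/F$. We have
\[
\int FK\le\sum_{k\ge1}r_k\int_\R\varepsilon_ke^{-|z|}\,dz=\eta.
\]
If $F^H_{j_k}(x,z)>r_k$, then $A_k(x,z)$ is nonempty, so $L^H_{j_k}(x,z)\ge r_k$. As $k$ is arbitrary, $L_j^H\ge F_j^H$ for every $j$.

\emph{The continuous case.}
Put $f_j:=F_j^H$. It is measurable, because the supremum can be restricted to rational $y_{-j}$. Fix $x$ and let $\bar F=\sup_yF(y)\in(0,\infty]$, so that $\sup f_j=\bar F$ for every $j$.

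We claim that $f_j:\R\to(0,\infty]$ is continuous. For $u\in\R^d$, the identity $F=F^H$ gives $F(z,u_{-j})=\min\{f_j(z),a\}$, where $a=\min_{i\ne j}f_i(u_i)\ge F(u)$. Therefore
\[
0\le\arctan f_j(z)-\arctan F(z,u_{-j})\le\arctan\bar F-\arctan F(u)\qquad\text{for all }z.
\]
Letting $F(u)\to\bar F$ shows that $\arctan f_j$ is a uniform limit of continuous functions, which proves the claim.

For $k\in\mathbb Z$, let $z_{jk}(x)$ be the smallest maximizer of $f_j(x,\cdot)$ on $[k,k+1]$. It is measurable: for $a\in[k,k+1]$, we have $z_{jk}(x)\le a$ exactly when the maxima over $[k,a]$ and $[k,k+1]$ agree, and both are countable suprema of measurable functions. Define
\[
\delta(x,y):=\min_{j\in[d]}\,\min_{k\in\mathbb Z}|y_j-z_{jk}(x)|.
\]
This function is measurable and is continuous in $y$. For each $x$, its zero set is a countable union of hyperplanes and so is Lebesgue-null.

Let $(\chi_l)_{l\ge1}$ be a locally finite partition of unity on $\R^d$ by continuous functions of compact support. The function $F(x,\cdot)$ is locally bounded, so $\int F\chi_l(1-n\delta)_+\to0$ as $n\to\infty$ by dominated convergence. Let $n_l(x)$ be the least positive integer for which this integral is at most $\eta2^{-l}$. It is measurable in $x$. Set
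\[
K(x,y):=\sum_{l\ge1}\chi_l(y)\big(1-n_l(x)\delta(x,y)\big)_+.
\]
Then $K$ is measurable, continuous in $y$ and $[0,1]$-valued, and $\int FK\le\eta$. Also, $K=1$ wherever $\delta=0$.

Finally, fix $j$ and $y_j$, and let each $y_i$ with $i\ne j$ range over $\{z_{ik}:k\in\mathbb Z\}$. There is at least one such $i$, so $K=1$ at all these points. Since $\sup_kf_i(z_{ik})=\bar F$ and $F(y)=\min_if_i(y_i)$, we obtain $(FK)_j^H(y_j)\ge\min\{f_j(y_j),\bar F\}=f_j(y_j)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:link}}]
If $\tilde p^H=g\circ s$, then $-\log\tilde p^H$ is a strictly increasing function of $s$. Such a function commutes with order statistics and preserves inequalities in both directions, so the conformal sets agree. If the required rank exceeds $n$, both sets are $\R^d$.

Conversely, take $n=1$, $\alpha=1/2$ and the calibration point $(x',y')$. Equality of the conformal sets says that
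\[
s(x,y)\le s(x',y')\iff\tilde p^H(y\mid x)\ge\tilde p^H(y'\mid x')
\]
for all $x,y,x',y'$. Hence $g(s(x,y)):=\tilde p^H(y\mid x)$ is well defined and strictly decreasing.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:range}}]
Necessity follows from \eqref{eq:closure} applied to $\tilde p$. For the converse, assume \eqref{eq:range} and fix $p$ and $\eta$.

\emph{Step 1: a density below $F$.}
If $\int F<\infty$ at $x$, put $q_0=F/\int F$. Otherwise let $h_k(y)=\min\{F(y),ke^{-\|y\|_2^2}\}$. These functions are integrable and increase to $F$, so there is a least integer $k$ with $\int h_k\ge1$. For this $k$, put $q_0=h_k/\int h_k$. In both cases we divide by a number that is at least one. Thus $q_0$ is a conditional density with $q_0\le F$.

\emph{Step 2: a density between $\min\{p,F\}$ and $F$.}
Let $h=\min\{p,F\}$. Then $0\le1-\int h\le\int(q_0-h)_+$. Define
\[
q:=h+\beta\,(q_0-h)_+,\qquad\beta(x):=\frac{1-\int h}{\int(q_0-h)_+}\in[0,1],
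\]
with $0/0:=0$. Then $\int q=1$ and $h\le q\le\max\{h,q_0\}\le F$.

\emph{Step 3: restoring the suprema.}
Take $K$ from Lemma~\ref{lem:cutoff} and define
\[
\tilde p:=KF+(1-K)\,\theta q,\qquad\theta(x):=\frac{1-\int FK}{1-\int qK}.
\]
Since $0\le\int qK\le\int FK\le\eta<1$, we have $1-\eta\le\theta\le1$. The choice of $\theta$ gives $\int\tilde p=1$. At each point, $\tilde p$ is a convex combination of $F$ and $\theta q\le F$, so
\[
(1-\eta)h\le\theta q\le\tilde p\le F.
\]
Moreover, $FK\le\tilde p\le F$ gives $\tilde p_j^H=F_j^H$, and hence $\tilde p^H=F^H=F$.

All the functions constructed are jointly measurable. The quantities $k$, $\beta$, $\theta$ and the normalizing integrals depend only on $x$. Hence $\tilde p$ is continuous when $F$, $p$ and $K$ are.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Let $s$ be a GH score and $B>0$. The function $g_B(t)=B\big(1+(1+e^t)^{-1}\big)$ is continuous and strictly decreasing, with values in $(B,2B)$. Put $F=g_B\circ s$. Then $F^H=F$ by Lemma~\ref{lem:fixed}, and $\int F=\infty$. Theorem~\ref{thm:range} therefore applies, and the densities it provides represent $s$ by Proposition~\ref{prop:link}. This proves sufficiency in (a).

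If $p\le B$, then $\min\{p,F\}=p$, and (b) follows from \eqref{eq:sandwich}. For (c), dominated convergence gives $B$ with $\mathbb E\int(p(y\mid X)-B)_+\,dy\le\eta/2$. Since $F\ge B$, it suffices to take a density that comes within $\eta/2$ of the infimum in \eqref{eq:distance} for all $x$.

It remains to prove necessity in (a). Let $\tilde p^H=g\circ s$ with $g$ strictly decreasing, and let $S=\{y:s(x,y)\le t\}$. Suppose that $y$ lies in the product of the coordinate projections of $S$. Choose $y^{(j)}\in S$ with $y_j^{(j)}=y_j$. Then
\[
g(s(y))=\min_j\tilde p_j^H(y^{(j)}_j)\ge\min_j\tilde p^H(y^{(j)})=g\big(\max_js(y^{(j)})\big),
\]
so $s(y)\le t$. Thus $S$ is the product of its projections. These are either empty or sections of the measurable set $S$, so $S$ is a GH.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:coordinatewise}}]
By the argument for Proposition~\ref{prop:link}, a coordinate-wise representation means that $\tilde p_j^H=g_j\circ s_j$ with each $g_j$ strictly decreasing. In that case, taking the supremum over $y_j$ gives $g_j(\underline s_j(x))=\sup_y\tilde p(y\mid x)$ for every $j$. The right-hand side does not depend on $j$, which implies \eqref{eq:order}.

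Conversely, assume \eqref{eq:order}. After composing the scores with the logistic function, we may assume that they take values in $(0,1)$. For $t\in(0,1)$ define
\[
\psi_{ji}(t):=\sup\{\underline s_i(x'):\underline s_j(x')\le t\},\qquad g_j(t):=d+1-t-\sum_{i\ne j}\psi_{ji}(t),
\]
with $\sup\emptyset:=0$. Each $\psi_{ji}$ is nondecreasing with values in $[0,1]$. So $g_j$ is strictly decreasing, hence measurable, and $g_j>1$.

By \eqref{eq:order}, $\psi_{ji}(\underline s_j(x))=\underline s_i(x)$. The functions $f_j:=g_j\circ s_j$ therefore have the same maximum $d+1-\sum_i\underline s_i(x)$ at each $x$. It follows that $F(x,y):=\min_jf_j(x,y_j)$ satisfies $F_j^H=f_j$, $F^H=F$ and $F>1$. Theorem~\ref{thm:range} gives a conditional density with $\tilde p_j^H=g_j\circ s_j$ for all $j$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:decay}}]
Assume \eqref{eq:growth}. Since $V_x$ is nondecreasing, we may enlarge the $t_k$ so that they increase strictly to infinity. Choose a bounded, continuous, strictly decreasing $g:\R\to(0,\infty)$ with $g(t_k)=1/(ck)$. Then $F=g\circ s$ is bounded and continuous, and it vanishes at infinity because $s$ is coercive. For every $x$ there is $k$ with $\int F\ge g(t_k)V_x(t_k)\ge1$. Lemma~\ref{lem:fixed} and Theorem~\ref{thm:range}, with $p$ standard Gaussian, give a continuous representing density $\tilde p\le F$.

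Conversely, let $\tilde p\le B$ vanish at infinity and represent $s$ with link $g$. Then $g\le B$. Using a coordinate of $y$ of largest modulus, we see that
\[
\tilde p^H(y)\le\sup\{\tilde p(y'):\|y'\|_\infty\ge\|y\|_\infty\},
\]
so $\tilde p^H$ vanishes at infinity. As $s$ is continuous and coercive, its range contains a half-line, and $g(t)\to0$ as $t\to\infty$. Choose $t_k\uparrow\infty$ in this half-line with $g(t_k)\le k^{-3}$. Splitting $\R^d$ into $\{s\le t_1\}$ and the sets $\{t_k<s\le t_{k+1}\}$ gives, for every $x$,
\[
1\le\int g\circ s\le B\,V_x(t_1)+\sum_{k\ge1}k^{-3}\,V_x(t_{k+1}).
\]
Put $c=1/(B+3)$. If $V_x(t_k)<ck$ for all $k$, the right-hand side is less than one, because $\sum_k(k+1)k^{-3}<3$. Hence \eqref{eq:growth} holds.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:growth}}]
Let $T_k(x):=\max_{\|y\|_\infty\le k}s(x,y)$, a finite measurable function. If $T_k(x)\le t_k$, then $V_x(t_k)\ge(2k)^d\ge k$. It therefore suffices to choose $(t_k)$ so that each $x$ satisfies $T_k(x)\le t_k$ for some $k$.

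In case (a), take $t_k=e^k$. In case (b), write $\X=\bigcup_k\X_k$ with $\X_k$ nonempty and compact, and let $t_k$ be the maximum of $s$ on $\X_k\times[-k,k]^d$. In case (c), choose $t_k$ with $\mathbb P(T_k(X)>t_k)\le1/k$, and remove the null set on which $T_k>t_k$ for all $k$.

The counterexample uses the classical diagonal argument on the irrationals, familiar from the theory of covering properties \citep{hurewicz1927}. Let $\X=(0,1)\setminus\mathbb Q$, and let $a_1(x),a_2(x),\dots$ be the continued fraction digits of $x$. They are measurable, and every sequence of positive integers occurs. With $u(y)=(2\|y\|_\infty)^d$, put
\[
s(x,y):=\sum_{k\ge1}a_{k+1}(x)\,\big(a_1(x)u(y)-k+1\big)_+.
\]
The sum is locally finite in $y$, and $s\ge u$. So $s$ is continuous and coercive. It is max-aggregated because it is a nondecreasing function of $\max_j|y_j|$.

Given $c$ and $(t_k)$, choose $x$ with $a_1>1/c$ and $a_{k+1}>t_k$ for all $k$. If $u(y)\ge k/a_1$, then $s(x,y)\ge a_{k+1}>t_k$. Hence $V_x(t_k)\le k/a_1<ck$ for every $k$.
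\end{proof}

Both log-concave constructions rely on the next lemma. Its normalization step, which tunes the strength of a penalty, is the one used by \citet{alami2026}. The difference is that our penalty is convex.

\begin{lemma}\label{lem:penalty}
Let $s$ be a convex coercive GH score, and let $g(t)=A/(1+e^{\varepsilon(t-t_0)})$ with $A,\varepsilon>0$ and $t_0\in\R$. Let $D:\X\times\R^d\to[0,\infty)$ be measurable and convex. Suppose that, for every $x$, the set $Z(x)=\{y:D(x,y)=0\}$ supports $s(x,\cdot)$ and
\[
\int_{Z(x)}g\circ s<1<\int g\circ s.
\]
Then there is a unique $\lambda(x)>0$ for which $\tilde p:=(g\circ s)\,e^{-\lambda D}$ integrates to one, and $\tilde p$ is a bounded log-concave conditional density that represents $s$.
\end{lemma}

\begin{proof}
A convex coercive function grows at least linearly, so $g\circ s$ is integrable for each $x$. By dominated convergence, $I_x(\lambda):=\int(g\circ s)e^{-\lambda D}$ is continuous on $[0,\infty)$ and tends to $\int_{Z(x)}g\circ s<1$ as $\lambda\to\infty$. Also $I_x(0)>1$. In particular $D>0$ on a set of positive measure, so $I_x$ is strictly decreasing. Thus $\lambda(x)$ exists and is unique. It is measurable because $\{x:\lambda(x)\le a\}=\{x:I_x(a)\le1\}$ for $a\ge0$.

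The function $-\log g$ is convex and increasing, so $\tilde p$ is log-concave, and $\tilde p\le A$. Lemma~\ref{lem:fixed} gives $\tilde p^H\le g\circ s$. For the reverse inequality, fix $y$ and $j$, and take $y'\in Z(x)$ with $y'_j=y_j$ and $s(y')\le s(y)$. Then $\tilde p_j^H(y_j)\ge\tilde p(y')=g(s(y'))\ge g(s(y))$. Hence $\tilde p^H=g\circ s$, and Proposition~\ref{prop:link} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:logconcave}}]
(a) Let $\tilde p\le B$ be log-concave with link $g$. Partial suprema and finite minima preserve log-concavity, so $F:=\tilde p^H=g\circ s$ is log-concave, and $F\le B$. The range of each $s(x,\cdot)$ contains $[0,\infty)$. Since $B\ge g(0)>g(1)>g(2)\ge0$, the ratio $\rho:=g(1)/g(0)$ lies in $(0,1)$. It does not depend on $x$.

Fix $x$, and translate $y$ so that $s(0)=0$. The set $E=\{s\le1\}$ is a convex neighborhood of the origin. If $k\ge1$ and $y\notin kE$, then
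\[
g(1)>F(y/k)\ge g(0)^{1-1/k}F(y)^{1/k},
\]
so $F(y)\le g(0)\rho^k\le B\rho^k$. Splitting $\R^d$ into $E$ and the sets $(k+1)E\setminus kE$ gives
\[
1\le\int F\le B\,V_x(1)\sum_{k\ge0}(k+1)^d\rho^k.
\]
The series converges, so $\nu>0$.

(b) Apply Lemma~\ref{lem:penalty} with $g(t)=(4/\nu)/(1+e^{t-1})$ and $D=(\langle v,y\rangle-b)^2$. The set $Z(x)$ is a hyperplane, so the integral over it is zero, while $\int g\circ s\ge g(1)V_x(1)\ge2$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lin}}]
Write $s=s_{\rm lin}$ and $\tau=\min_jw_j/\sigma_j$. The score is convex and coercive, with minimum $-\tau\le0$. For $t\ge-\tau$, the set $\{s\le t\}$ is the box with opposite corners $\mu\pm(w+t\sigma)$. Any convex set that contains all these corners contains a main diagonal of each box, and so supports $s(x,\cdot)$.

(a) If $d\ge3$ or $w\equiv0$, the orthogonal complement of $\{w(x),\sigma(x)\}$ is nonzero. Let $v(x)$ be the first nonzero vector among the projections of $e_1,\dots,e_d$ onto this complement. It is measurable, by the Gram--Schmidt formulas. The hyperplane $\{y:\langle v,y-\mu\rangle=0\}$ contains all the corners, so $s$ is flat. Since $V_x(1)=2^d\prod_j(w_j+\sigma_j)$, the claim follows from Theorem~\ref{thm:logconcave}.

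(b) Let $\Delta=|w_1\sigma_2-w_2\sigma_1|$ and $\kappa=\inf_x\sigma_1\sigma_2$. In the estimates at a fixed $x$, we translate so that $\mu=0$ and number the coordinates so that $\tau=w_1/\sigma_1$. The implication (i)$\Rightarrow$(ii) is immediate.

\emph{(ii)$\Rightarrow$(iii).}
Let $\tilde p$ be quasi-concave with link $g$. Then $\gamma:=g(2)$ lies in $(0,\infty)$, because $g(1)>g(2)>g(3)\ge0$. Fix $x$. The set $E=\{\tilde p>\gamma\}$ is convex and has area at most $1/\gamma$. The same is true of its closure $\bar E$.

The points $(\pm\sigma_1(1+\tau),0)$ have score $1$, so $\tilde p_1^H(\pm\sigma_1(1+\tau))\ge g(1)>\gamma$. Hence $E$ contains a point with first coordinate $\sigma_1(1+\tau)$ and a point with first coordinate $-\sigma_1(1+\tau)$.

Next, let $a=w_2-\tau\sigma_2=\Delta/\sigma_1$. The points $(0,\pm a)$ have score $-\tau$, so $\tilde p_2^H(\pm a)\ge g(-\tau)$. For each sign and each $\varepsilon\in(0,1)$, there is thus a point $y=(y_1,\pm a)$ with $\tilde p(y)>g(-\tau+\varepsilon)>\gamma$. Since $\tilde p\le g\circ s$, this point has $s(y)<-\tau+\varepsilon$, which forces $|y_1|<\varepsilon\sigma_1$. Letting $\varepsilon\downarrow0$ shows that $(0,\pm a)\in\bar E$.

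So $\bar E$ contains two triangles on opposite sides of a common base of length $2a$, each of height $\sigma_1(1+\tau)$. Their total area is $2\Delta(1+\tau)$. Therefore $\Delta(1+\tau)\le1/(2\gamma)$ for every $x$.

\emph{(iii)$\Rightarrow$(i).}
Let $\Gamma=\sup_x\Delta(1+\tau)$, and choose $\varepsilon\in(0,1]$ with $4\varepsilon\Gamma<\kappa$. Put
\[
g(t)=\frac{\varepsilon^2/\kappa}{1+e^{\varepsilon t}},\qquad
D(x,y)=\big(|\sigma_1(y_2-\mu_2)-\sigma_2(y_1-\mu_1)|-\Delta\big)_+.
\]
The function $D$ is convex. Its zero set $Z(x)$ is a strip containing all the corners $\mu\pm(w+t\sigma)$, so it supports $s(x,\cdot)$. For fixed $y_1$, the section of the strip has length $2\Delta/\sigma_1$. Since $s(y)\ge|y_1|/\sigma_1-\tau$,
\[
\int_{Z(x)}g\circ s\le4\Delta\int_{-\tau}^\infty g(t)\,dt\le\frac{4\Delta\varepsilon^2}{\kappa}\Big(\tau+\frac1\varepsilon\Big)\le\frac{4\varepsilon\Gamma}{\kappa}<1.
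\]
On the other hand, $V_x(1/\varepsilon)\ge4\kappa/\varepsilon^2$, so
\[
\int g\circ s\ge g(1/\varepsilon)\,V_x(1/\varepsilon)\ge\frac4{1+e}>1.
\]
Lemma~\ref{lem:penalty} gives (i).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:flat}}]
Let $\tilde p$ be a quasi-concave representing density. Its link $g$ is defined on $[0,\infty)$, and it is positive because it is strictly decreasing and nonnegative. Choose $x_n$ with $\prod_j\sigma_j(x_n)\to\infty$. Let $p_n(z)$ be the value of $\tilde p(\cdot\mid x_n)$ at the point with coordinates $\mu_j(x_n)+\sigma_j(x_n)z_j$. Then $p_n$ is quasi-concave, and
\[
p_n^H=g\circ s_0,\qquad\int p_n=\Big(\prod_j\sigma_j(x_n)\Big)^{-1}\longrightarrow0.
\]

For each $z\in\mathbb Q^d$ and $j\in[d]$, we have $(p_n)_j^H(z_j)\ge g(s_0(z))$. So we can choose a point $u^n(z,j)$ with $j$th coordinate $z_j$ and
\[
p_n\big(u^n(z,j)\big)>g\big(s_0(z)+1/n\big).
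\]
Since $p_n\le g\circ s_0$, this point satisfies $s_0(u^n(z,j))<s_0(z)+1/n$. By coercivity, each of these countably many sequences is bounded. Along a diagonal subsequence they all converge. The limit $u(z,j)$ has $j$th coordinate $z_j$ and satisfies $s_0(u(z,j))\le s_0(z)$.

Suppose that $d+1$ of the limits, say $u(z^{(i)},j_i)$ for $0\le i\le d$, are affinely independent. The volumes of the simplices with vertices $u^n(z^{(i)},j_i)$ then converge to a positive number. By quasi-concavity, $p_n\ge g(1+\max_is_0(z^{(i)}))>0$ on the $n$th simplex. This contradicts $\int p_n\to0$. Hence all the limits lie in one hyperplane $P$.

Now let $z\in\R^d$ and $j\in[d]$, and take rational $z^m\to z$. The points $u(z^m,j)$ form a bounded sequence in $P$. Any accumulation point $u\in P$ has $u_j=z_j$ and $s_0(u)\le s_0(z)$. Thus $P$ supports $s_0$, which proves the first claim.

Conversely, if a hyperplane supports $s_0$, its images under the maps $z\mapsto(\mu_j(x)+\sigma_j(x)z_j)_j$ show that $s$ is flat. Also $V_x(1)=\vol\{s_0\le1\}\prod_j\sigma_j(x)$, where $0<\vol\{s_0\le1\}<\infty$. The second claim now follows from the first and from Theorem~\ref{thm:logconcave}.
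\end{proof}

\end{document}
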